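\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tb}{\tilde\beta}

\begin{document}

\title{Central point methods: the optimal number of evaluations per iteration for linear convergence on a class of multiple minima problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luo, Xu and Rabitz studied linearly convergent derivative-free minimization of functions on $\R^d$ that lie between two paraboloids with curvatures $l<L$ and a common vertex. Their theorem requires a number of evaluations per iteration that is doubly exponential in $d$. We determine how many are needed. To guarantee that the bound on the squared error contracts by a factor $\rho\le 1-4/d$ in every iteration,
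\[
  \Big(1+\frac{(L-l)^2}{2Ll\rho}\Big)^{d/2}
\]
simultaneous evaluations per iteration are necessary and sufficient, up to a factor polynomial in $d$ alone. The method is deterministic, and the lower bound holds for randomized methods. A Gibbs-weighted variant, which solves one smooth convex problem per iteration, attains the same bound with $2L-l$ in place of $2L$ in the denominator. Rankings of the values suffice for the optimal exponent. Finally, deterministic methods that use their entire history can improve the long-run factor $\rho$ by at most $2$, and this gain is approached for large batches.
\end{abstract}

\section{Introduction}\label{s1}

This paper concerns the cost of one iteration of a linearly convergent method for the problem
\begin{equation}
  x_*=\arg\min_{x\in\R^d}f(x),\qquad d\ge2,
\end{equation}
under the hypothesis of Luo, Xu and Rabitz \cite{LXR}.

\begin{assum}\label{A1}
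There are $x_*\in\R^d$ and $0<l<L<\infty$ such that, with $f_*=f(x_*)$,
\[
  f_*+\frac l2\|x-x_*\|^2\le f(x)\le f_*+\frac L2\|x-x_*\|^2
  \qquad\text{for all }x\in\R^d .
\]
\end{assum}

Such a function may be discontinuous and may have any number of local minima. Norms are Euclidean, $B(c,r)$ is a closed ball, and $C$ denotes an absolute constant that may change between occurrences. We write
\begin{equation}\label{eq:beta}
  \kappa=\frac Ll,\qquad
  \beta=\beta(\kappa)=\frac{(\kappa-1)^2}{2\kappa},\qquad
  \tb=\tb(\kappa)=\frac{(\kappa-1)^2}{2\kappa-1},\qquad
  N(P)=(1+P)^{d/2}.
\end{equation}
Both $\beta$ and $\tb$ increase continuously from $0$ to $\infty$ as $\kappa$ runs over $(1,\infty)$.

\subsection{Motivational problem}

A \emph{method with $n$ evaluations per iteration} chooses, at iteration $k$, a batch of at most $n$ points. The choice may depend on everything seen in earlier iterations. The method then receives the values of $f$ on the batch and outputs $x_{k+1}$. When evaluations are expensive but can run in parallel, $n$ is the number of processors and $k$ measures the elapsed time.

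The asymptotic proximal point (APP) method of \cite{LXR} is of this kind. It sets
\begin{equation}\label{eq:APP}
  x_{k+1}=\frac{\sum_{i=1}^n\theta_i\exp(-\rho^{-k}f(\theta_i))}
  {\sum_{i=1}^n\exp(-\rho^{-k}f(\theta_i))},
  \qquad\theta_i\sim\mathcal N(x_k,\rho^k\lambda^{-1}I_d).
\end{equation}
The main theorem of that paper \cite[Theorem 3.2]{LXR} starts from $\|x_1-x_*\|^2\le\rho M$ and derives
\begin{equation}\label{eq:goal}
  \|x_k-x_*\|^2\le r_k^2:=\rho^kM,\qquad k=1,2,\dots,
\end{equation}
with a fixed bound on the probability of failure at each step. Its hypotheses imply $10\lambda^2\kappa^{d/2}<\rho l^2$, $M\ge6ld/(5\lambda^2)$ and $n\ge\exp(\lambda M/2)$. Together these force
\[
  n\ge\exp\big(d\,\kappa^{d/4}/\sqrt\rho\big).
\]
We ask for the smallest $n$ with which any method can guarantee \eqref{eq:goal}, as a function of $d$, $\kappa$ and $\rho$.

\subsection{Main idea and contributions}

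One evaluation can tell two candidate minimizers apart if its distances from them have a ratio larger than $\sqrt\kappa$. The points with this property form two Apollonius balls. In high dimension, the cost of placing a sample in such a ball is governed by the angle that the ball subtends at $x_k$. A batch made of well-spread rays therefore bounds the diameter of the set of candidates that fit the data. Jung's theorem turns the diameter into a radius, and a random regular simplex shows that neither step loses more than a polynomial factor. This leads to the following results.

\begin{enumerate}
\item \emph{Optimal sample size.} For all $\kappa>1$ and $0<\rho<1$, a deterministic method achieves \eqref{eq:goal} for all $k$ with
\[
  n\le Cd^2\ln d\cdot N(\beta/\rho).
\]
For $d\ge8$ and $\rho\le1-4/d$, every randomized method needs $n\ge N(\beta/\rho)/(96d^3)$. These are our main results, Theorems \ref{thm:upper} and \ref{thm:lower}. Equivalently, the best contraction factor that a batch of superpolynomial size $n$ can guarantee is
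\[
  (1+o(1))\min\Big\{1,\frac{(L-l)^2}{2Ll\,(n^{2/d}-1)}\Big\}.
\]
\item \emph{A computable method.} An implicit form of \eqref{eq:APP} achieves \eqref{eq:goal} with $\tb$ in place of $\beta$, and its arithmetic cost is $n$ times a polynomial (Theorem \ref{thm:gibbs}). It runs in polynomial time when $\kappa=1+O(\sqrt{\ln d/d})$.
\item \emph{Rankings suffice.} The optimal exponent is attained using only the order of the values, and hence for all increasing transformations of functions in the class (Theorem \ref{thm:rank}).
\item \emph{Long-run rates.} For $n=\lceil b^d\rceil$ and large $d$, no deterministic method has an asymptotic factor smaller than half of the one in item 1. One half is approached as $b\to\infty$ (Sect.~\ref{s4}).
\end{enumerate}

\subsection{Related Work}

We first review the known bounds for this class and then the sources of our techniques.

\textbf{Gibbs-weighted methods.} Weighted averages such as \eqref{eq:APP} go back to Pincus \cite{Pincus}. They were also developed as approximations of proximal operators in \cite{OHF}, and the resulting iterations are analyzed in \cite{NLMV,LMV}. Luo, Xu and Dong \cite{LXD} study linear convergence of a finite-difference scheme on multiple minima functions. To our knowledge, the optimal relation between $n$ and $\rho$ under Assumption \ref{A1} has not been determined.

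\textbf{Covering methods.} Linear convergence under two-sided growth conditions also follows from optimistic partitioning \cite{Munos}. Bazarova, Beznosikov and Gasnikov \cite{BBG} treat Assumption \ref{A1} on a cube, and their work is the closest to ours. They move to the best point of a grid, at a cost of order $(d\kappa/\rho)^{d/2}$ per iteration. They also give a method with $O(d)$ evaluations per contraction when $\kappa-1=O(1/d)$.

Replacing the grid by an economical covering of a ball \cite{Rogers} reduces the cost to $\mathrm{poly}(d)(\kappa/\rho)^{d/2}$. This is the best bound that we can extract from earlier results. Up to polynomial factors, ours is smaller by
\[
  \Big(\frac{\kappa}{\rho+\beta}\Big)^{d/2}\ge\Big(\frac{2\kappa^2}{\kappa^2+1}\Big)^{d/2}.
\]
For $\kappa=2$ and $\rho=1/2$, for example, $2^d$ becomes $(3/2)^{d/2}\approx1.225^d$.

\textbf{Parallel methods and lower bounds.} Liu, Shu and Wang \cite{LSW} consider batched bandits with noisy values under two-sided growth conditions. Their upper and lower regret bounds are exponential in the dimension, with different bases. Averaging the best points of one batch is analyzed in \cite{MLCT} for a class containing the smooth functions with a unique optimum. Singer and Vondr\'ak \cite{SV} hide a minimizer behind relative errors by concentration of measure, and our lower bounds use the same principle. In Sect.~\ref{s4} we also use the resisting oracles of \cite{NY} and Nemirovski's device of revealing one random direction per round \cite{Nem}.

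\textbf{Optimal recovery.} Returning the Chebyshev center of the set of solutions that fit the data is the classical central algorithm \cite{TWW}. Moran and Nesterova \cite{MN} use Chebyshev radii and Jung's theorem to describe the limiting error of reconstruction from approximate distance queries as the number of queries grows. We need the error for a given number of queries. Our computable method combines quadratics in the spirit of \cite{BLS,DFR} and smooths their maximum as in \cite{Nesterov}.

\subsection{Paper Organization}

Sect.~\ref{s2} describes what one batch reveals about $x_*$. Sect.~\ref{s3} presents the methods, their convergence and the matching lower bound. Sect.~\ref{s4} treats long-run rates, and Sect.~\ref{s5} lists what remains open.

\section{Minimizers that fit a batch of values}\label{s2}

For a finite set $\Theta\subset\R^d$, let
\begin{equation}\label{eq:S}
  S(\Theta)=\Big\{v:\ \max_{\theta\in\Theta}\Big[f(\theta)-\frac L2\|\theta-v\|^2\Big]
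  \le\min_{\theta\in\Theta}\Big[f(\theta)-\frac l2\|\theta-v\|^2\Big]\Big\}.
\end{equation}
This set is closed and is determined by the values of $f$ on $\Theta$. It contains $x_*$, because for $v=x_*$ the number $f_*$ lies between the two sides.

For $v,w\in\R^d$ and $\kappa>1$, the \emph{Apollonius center} and \emph{radius} of the ordered pair $(v,w)$ are
\[
  y=v+\frac{v-w}{\kappa-1},\qquad t=\frac{\|v-w\|}{\sqrt{2\beta(\kappa)}}.
\]
They satisfy $\|y-v\|=t/\sqrt\kappa$ and $\|y-w\|=t\sqrt\kappa$. Completing the square gives
\begin{equation}\label{eq:ap}
  \|x-w\|^2-\kappa\|x-v\|^2=(\kappa-1)\big(t^2-\|x-y\|^2\big)\qquad\text{for all }x\in\R^d.
\end{equation}
At $x=0$ this reads
\begin{equation}\label{eq:apnorm}
  \|y\|^2=t^2+\|v\|^2+\frac{\|v\|^2-\|w\|^2}{\kappa-1}.
\end{equation}
The next theorem shows that two distant candidates can both fit the data only if the batch has a hole.

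\begin{theorem}[Two candidates]\label{thm:pair}
Let $t>0$, and let $v,w\in S(\Theta)$ satisfy $\|v-w\|^2\ge2\beta t^2$. Then there are $y\in B(v,t)$ and $y'\in B(w,t)$ such that
\[
  \|y\|^2+\|y'\|^2=\|v\|^2+\|w\|^2+2t^2
  \quad\text{and}\quad
  \dist(y,\Theta)^2+\dist(y',\Theta)^2\ge2t^2 .
\]
\end{theorem}

\begin{proof}
Increasing $L$ enlarges $S(\Theta)$, so we may assume $\|v-w\|^2=2\beta t^2$. Let $y$ and $y'$ be the Apollonius centers of $(v,w)$ and $(w,v)$. Both pairs have radius $t$. The first relation is the sum of the two instances of \eqref{eq:apnorm}.

For $\theta,\theta'\in\Theta$, the definition \eqref{eq:S} gives
\begin{align*}
  f(\theta)-\tfrac L2\|\theta-v\|^2&\le f(\theta')-\tfrac l2\|\theta'-v\|^2,\\
  f(\theta')-\tfrac L2\|\theta'-w\|^2&\le f(\theta)-\tfrac l2\|\theta-w\|^2 .
\end{align*}
Adding and dividing by $l/2$, we obtain
\[
  \big(\|\theta-w\|^2-\kappa\|\theta-v\|^2\big)+\big(\|\theta'-v\|^2-\kappa\|\theta'-w\|^2\big)\le0 .
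\]
By \eqref{eq:ap}, this says that $\|\theta-y\|^2+\|\theta'-y'\|^2\ge2t^2$.
\end{proof}

\section{Central point methods}\label{s3}

\subsection{Basic idea}

Given $h>0$, define $s\in(0,1)$ by
\begin{equation}\label{eq:s}
  s^2(1+h^2+1/d)=h^2 .
\end{equation}
We call a finite set $X\subset B(0,3)$ an \emph{$h$-template} if
\begin{equation}\label{eq:template}
  \dist(y,X)^2<s^2\big(\|y\|^2+1/d\big)\qquad\text{whenever }\|y\|\le1+2h .
\end{equation}
The method evaluates $f$ on a rescaled copy of one fixed template in every iteration.

\begin{algorithm}[ht]
\caption{Central point method}\label{alg:CP}
\begin{algorithmic}[1]
\STATE Given $x_1,l,L,M,\rho$, put $h^2=\rho/\beta$ and fix an $h$-template $X$.
\FOR{$k=1,2,\dots$}
\STATE Evaluate $f$ on $\Theta_k=x_k+r_kX$, where $r_k^2=\rho^kM$.
\STATE Let $x_{k+1}$ be the center of the smallest ball containing $S(\Theta_k)\cap B(x_k,r_k)$.
\ENDFOR
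\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:fresh}
With a fixed $n$ and fresh normal samples, the iteration \eqref{eq:APP} almost surely violates \eqref{eq:goal} for large $k$. To see this, write its samples as $x_k+\rho^{k/2}\lambda^{-1/2}\xi_{k,i}$. The steps are almost surely summable, so $x_k$ has a limit $x_\infty$. The event $\sum_{j\ge k}\rho^{j/2}\min_i\xi_{j,i}^{(1)}>0$, where the superscript denotes the first coordinate, is independent of the first $k-1$ batches. It has a probability $p>0$ that does not depend on $k$, and it forces $x_\infty^{(1)}>x_k^{(1)}$. Its mirror image forces $x_\infty^{(1)}<x_k^{(1)}$. Hence the conditional probability of $x_\infty\ne x_*$, given the first $k-1$ batches, is at least $p$ for every $k$. L\'evy's zero-one law gives $x_\infty\ne x_*$ almost surely. Reusing one template prevents this accumulation of failures.
\end{remark}

\subsection{Preliminary}

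We use two published results.
\begin{itemize}
\item \emph{Jung's theorem} \cite{Jung}. A subset of $\R^d$ of diameter $D$ lies in a ball of squared radius $\frac{d}{2(d+1)}D^2$.
\item \emph{The B\"or\"oczky--Wintsche theorem} \cite{BW}. For $d\ge4$ and $0<\vartheta<\pi/2$, the unit sphere of $\R^d$ can be covered by caps of angular radius $\vartheta$ so that no point lies in more than $400\,d\ln d$ caps.
\end{itemize}
We also need a standard estimate for caps, which is proved in Appendix A.

\begin{lemma}\label{lem:cap}
Let $u$ be uniform on the unit sphere of $\R^m$, where $m\ge2$, and let $0<s<1$.
\begin{enumerate}
\item[(a)] The probability that $u$ lies in a given cap of angular radius $\arcsin s$ is at least $s^{m-1}/\sqrt{2\pi m}$ and at most $s^{m-1}/2$.
\item[(b)] For $R>0$ and any point $x$ of a Euclidean space containing $\R^m$, we have $\Prob(\|Ru-x\|\le sR)\le s^{m-1}/2$.
\end{enumerate}
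\end{lemma}

\subsection{Two fundamental lemmas}

The first lemma constructs small templates.

\begin{lemma}[Size of templates]\label{lem:template}
Let $h>0$ and $N=N(h^{-2})$. There is an $h$-template with at most $Cd^2\ln d\cdot N$ points. Moreover, for $0<\delta<1$, independent uniform directions yield, with probability at least $1-\delta$, an $h$-template with at most $Cd\,(d\ln d+\ln(N/\delta))\,N$ points.
\end{lemma}

\begin{proof}
Put $\vartheta=\arcsin s$. Let $U$ be a set of unit vectors such that every direction is within angle $\vartheta$ of a member of $U$, and let
\[
  X=\big\{jsu/\sqrt d:\ u\in U,\ j\in\mathbb Z,\ 0\le js/\sqrt d\le3\big\}.
\]
Suppose $\|y\|\le1+2h$. Choose $u\in U$ with $\langle u,y\rangle\ge\|y\|\cos\vartheta$. For $a\ge0$,
\[
  \|au-y\|^2\le(a-\|y\|\cos\vartheta)^2+s^2\|y\|^2 .
\]
By \eqref{eq:s},
\[
  \|y\|^2\cos^2\vartheta\le5(1+h^2)\,\frac{1+1/d}{1+h^2+1/d}<9 .
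\]
So rounding $\|y\|\cos\vartheta$ down to a multiple $a$ of $s/\sqrt d$ gives a point $au\in X$ that verifies \eqref{eq:template}.

We have $|X|\le4\sqrt d\,|U|/s$ and $s^{-d}\le(1+1/d)^{d/2}N\le\sqrt e\,N$. The B\"or\"oczky--Wintsche theorem and Lemma \ref{lem:cap}(a) provide a set $U$ with $|U|\le Cd^{3/2}\ln d\cdot s^{1-d}$. For $d\le3$, a maximal $\vartheta$-separated set satisfies the same bound. This proves the first claim.

For the second claim, fix a net of the sphere with angular mesh $\vartheta/d$ and at most $(5d/s)^d$ points. Since $\sin((1-1/d)\vartheta)\ge(1-1/d)s$, a uniform direction is within angle $(1-1/d)\vartheta$ of a given net point with probability at least $p=s^{d-1}/(e\sqrt{2\pi d})$. By the union bound, $\lceil p^{-1}(d\ln(5d/s)+\ln(1/\delta))\rceil$ independent directions form a suitable $U$ with probability at least $1-\delta$.
\end{proof}

The second lemma shows that a fixed point rarely distinguishes the vertices of a random simplex.

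\begin{lemma}[A hidden simplex]\label{lem:simplex}
Let $0<\rho'\le1$. There are random points $v_1,\dots,v_d\in B(0,1)$ with $\|v_i-v_j\|^2\ge2(1-1/d)^2\rho'$ for $i\ne j$ such that, for every fixed $x\in\R^d$,
\[
  \Prob\Big(\max_i\|x-v_i\|^2>\kappa\min_i\|x-v_i\|^2\Big)\le\frac{d^3}{N(\beta/\rho')} .
\]
\end{lemma}

\begin{proof}
The matrix $\rho'I_d+(1-\rho')\mathbf1\mathbf1^\top$ is positive definite, so it is the Gram matrix of unit vectors $u_1,\dots,u_d\in\R^d$. Let $Q$ be a uniformly random orthogonal matrix, let $\mu$ be independent and uniform on $[1-1/d,1]$, and put $v_i=\mu Qu_i$. Then $\|v_i-v_j\|^2=2\mu^2\rho'$ for $i\ne j$.

Put $t^2=\rho'/\beta$ and $\sigma=t/\sqrt{1+t^2}$, so that $\sigma^{-d}=N(\beta/\rho')$. The pair $(v_i,v_j)$ has Apollonius radius $\mu t$. By \eqref{eq:apnorm} and rotational invariance, its center $y$ is, given $\mu$, uniform on the sphere of radius $\mu\sqrt{1+t^2}$. By \eqref{eq:ap}, the event $\|x-v_j\|^2>\kappa\|x-v_i\|^2$ is the event $\|x-y\|<\sigma\|y\|$.

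This event requires
\[
  (1-\sigma)\mu<\frac{\|x\|}{\sqrt{1+t^2}}<(1+\sigma)\mu .
\]
Two values of $\mu$ that satisfy this have ratio at least $(1-\sigma)/(1+\sigma)\ge1-2\sigma$. Hence $\mu$ must lie in a fixed interval of length at most $2\sigma$, which has probability at most $2d\sigma$. Given $\mu$, the event has probability at most $\sigma^{d-1}/2$ by Lemma \ref{lem:cap}(b). Its total probability is thus at most $d\sigma^d$, and there are fewer than $d^2$ ordered pairs.
\end{proof}

\subsection{Main results}

\begin{theorem}[Linear convergence at any prescribed rate]\label{thm:upper}
Let Assumption \ref{A1} hold, let $0<\rho<1$, and suppose $\|x_1-x_*\|^2\le\rho M$. Then Algorithm \ref{alg:CP} satisfies
\[
  \|x_k-x_*\|^2\le\rho^kM\qquad\text{for all }k\ge1 .
\]
The template can be chosen so that the number of evaluations per iteration is
\[
  n\le Cd^2\ln d\,\Big(1+\frac{(L-l)^2}{2Ll\rho}\Big)^{d/2}.
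\]
\end{theorem}

\begin{proof}
Suppose $\|x_k-x_*\|\le r_k$. After translating and rescaling, we may take $x_k=0$ and $r_k=1$. The set $S=S(X)\cap B(0,1)$ contains $x_*$.

Suppose that $v,w\in S$ satisfy $\|v-w\|^2\ge2\rho=2\beta h^2$. Apply Theorem \ref{thm:pair} with $t=h$. The resulting points $y,y'$ have norm at most $1+h$, so \eqref{eq:template} and \eqref{eq:s} give
\[
  2h^2\le\dist(y,X)^2+\dist(y',X)^2<s^2\big(2+2h^2+2/d\big)=2h^2 ,
\]
a contradiction. Hence the squared diameter of $S$ is at most $2\rho$. By Jung's theorem, the smallest ball containing $S$ has squared radius at most $\rho$. Thus $\|x_{k+1}-x_*\|\le r_{k+1}$, and the first claim follows by induction. The bound on $n$ is Lemma \ref{lem:template} with $h^{-2}=\beta/\rho$.
\end{proof}

This sample size is already necessary for the first step of \eqref{eq:goal}.

\begin{theorem}[Optimality]\label{thm:lower}
Let $d\ge8$ and $0<\rho\le1-4/d$. Consider a randomized method with $n$ evaluations per iteration that knows $l,L,M$ and $f_*$. Suppose that $\Prob(\|x_2-x_*\|^2\le\rho^2M)\ge2/3$ for every continuous $f$ satisfying Assumption \ref{A1} and $\|x_1-x_*\|^2\le\rho M$. Then
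\[
  n\ge\frac1{96d^3}\Big(1+\frac{(L-l)^2}{2Ll\rho}\Big)^{d/2}.
\]
\end{theorem}

\begin{proof}
Normalize so that $x_1=0$, $r_1=1$, $l=2$ and $f_*=0$. Put $\rho'=\rho/(1-4/d)\le1$, and take $v_1,\dots,v_d$ from Lemma \ref{lem:simplex}, independently of the method. Define
\[
  g(x)=\max_i\|x-v_i\|^2,\qquad f_j(x)=\min\big\{g(x),\kappa\|x-v_j\|^2\big\}.
\]
Each $f_j$ is continuous and satisfies Assumption \ref{A1} with $x_*=v_j$. We run the method on $f_J$, where $J$ is an independent uniform index.

The first batch is independent of the simplex. By Lemma \ref{lem:simplex}, all the $f_j$ agree with $g$ on this batch except with probability at most $nd^3/N(\beta/\rho')$. When they agree, $x_2$ equals the point $z$ that the method outputs on receiving the values of $g$. This point does not depend on $J$.

The mean squared distance from $z$ to any $m$ of the vertices is at least their mean squared distance from their own centroid. The latter is at least $(1-1/m)(1-1/d)^2\rho'$. For $m>d/2$ this exceeds $(1-4/d)\rho'=\rho$. So at most $d/2$ vertices lie in $B(z,\sqrt\rho)$, and therefore
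\[
  \frac23\le\frac12+\frac{nd^3}{N(\beta/\rho')} .
\]
Finally, $N(\beta/\rho')\ge(1-4/d)^{d/2}N(\beta/\rho)\ge N(\beta/\rho)/16$ for $d\ge8$.
\end{proof}

Let $\rho_*(n)$ be the infimum of the factors $\rho\le1$ for which one batch of $n$ evaluations can meet the guarantee in Theorem \ref{thm:lower}.

\begin{corollary}[Optimal contraction factor]\label{cor:rho}
If $d\to\infty$ and $\ln n/\ln d\to\infty$, then, uniformly in $\kappa>1$,
\[
  \rho_*(n)=(1+o(1))\min\Big\{1,\frac{\beta}{n^{2/d}-1}\Big\}.
\]
\end{corollary}

\begin{proof}
For $n>Cd^3$, the two theorems give
\[
  \min\Big\{1-\frac4d,\frac{\beta}{(96d^3n)^{2/d}-1}\Big\}\le\rho_*(n)
  \le\min\Big\{1,\frac{\beta}{(n/(Cd^3))^{2/d}-1}\Big\}.
\]
The derivative of $\ln(e^a-1)$ lies between $0$ and $1+1/a$. So shifting $a=2\ln n/d$ by $O(\ln d/d)$ changes $\ln(e^a-1)$ by $O(\ln d/d+\ln d/\ln n)=o(1)$.
\end{proof}

\subsection{Computable algorithm}

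The set $S(\Theta_k)$ need not be convex, and we do not claim that its center is easy to find. A convex problem does almost as well. Put
\begin{equation}\label{eq:par}
  h^2=\frac{\rho}{\tb\,(1+1/d)^3},\qquad\gamma=1-s^2,\qquad
  \alpha_k=\frac{2d\ln n}{\gamma(L-l)h^2r_k^2},
\end{equation}
where $s$ is given by \eqref{eq:s} and $n$ is the size of an $h$-template $X$. For $\Theta_k=x_k+r_kX=\{\theta_1,\dots,\theta_n\}$, define
\[
  \Psi_k(w)=\frac1{\alpha_k}\ln\sum_{i=1}^n
  \exp\Big[-\alpha_k\Big(f(\theta_i)-\frac l2\|\theta_i-w\|^2\Big)\Big]-\frac{ls^2}2\|w-x_k\|^2 .
\]
The function $\Psi_k(w)-\frac{l\gamma}2\|w-x_k\|^2$ is a log-sum-exp of affine functions, so $\Psi_k$ is $l\gamma$-strongly convex. Its minimizer solves
\[
  w=x_k+\frac1\gamma\sum_{i=1}^np_i(\theta_i-x_k),\qquad
  p_i\propto\exp\Big[-\alpha_k\Big(f(\theta_i)-\frac l2\|\theta_i-w\|^2\Big)\Big],\quad\sum_ip_i=1 .
\]
Like \eqref{eq:APP}, this is a Gibbs average with inverse temperature proportional to $\rho^{-k}$. Here the lower paraboloid is subtracted from $f$, and the step is lengthened by the factor $1/\gamma$.

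\begin{algorithm}[ht]
\caption{Implicit APP method}\label{alg:IAPP}
\begin{algorithmic}[1]
\STATE Given $x_1,l,L,M,\rho$, choose the parameters \eqref{eq:par} and an $h$-template $X$.
\FOR{$k=1,2,\dots$}
\STATE Evaluate $f$ on $\Theta_k=x_k+r_kX$.
\STATE Let $x_{k+1}$ be any point within distance $r_{k+1}/(d+1)$ of the minimizer of $\Psi_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gibbs}
Under the hypotheses of Theorem \ref{thm:upper}, Algorithm \ref{alg:IAPP} satisfies \eqref{eq:goal} for all $k$. With $N=N(\tb/\rho)$, one can take $n\le Cd^2\ln d\cdot N$. If the template is drawn once at random, then $n\le Cd\,(d\ln d+\ln(N/\delta))N$ suffices for \eqref{eq:goal} to hold for all $k$ simultaneously with probability at least $1-\delta$. An iteration can be carried out in $n\cdot\mathrm{poly}(d,\ln n,\kappa,\frac1{\kappa-1},\frac1\rho)$ arithmetic operations and exponentiations.
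\end{theorem}

\begin{proof}
Suppose $\|x_k-x_*\|\le r_k$, and normalize so that $x_k=0$, $r_k=1$, $l=2$ and $f_*=0$. Let $w$ minimize $\Psi_k$, and put $D=\|w-x_*\|$. We claim that
\begin{equation}\label{eq:claim}
  D^2<\tb h^2(1+1/d).
\end{equation}
Otherwise there is $\kappa'\ge\kappa$ with $D^2=\tb(\kappa')h^2(1+1/d)$. The two sides of Assumption \ref{A1} give, for every $\theta\in X$,
\[
  \Psi_k(x_*)\le\frac{\ln n}{\alpha_k}-s^2\|x_*\|^2,\qquad
  \Psi_k(w)\ge\|\theta-w\|^2-\kappa'\|\theta-x_*\|^2-s^2\|w\|^2 .
\]
Strong convexity gives $\Psi_k(x_*)\ge\Psi_k(w)+\gamma D^2$. Also $\ln n/\alpha_k\le\gamma(\kappa'-1)h^2/d$.

Let $y$ and $t$ be the Apollonius center and radius of $(x_*,w)$ for the ratio $\kappa'$, and put $z=(\|x_*\|^2-\|w\|^2)/(\kappa'-1)$. Combine the four inequalities above, apply \eqref{eq:ap}, and divide by $\kappa'-1$. The result is
\begin{equation}\label{eq:g1}
  t^2-\|\theta-y\|^2+s^2z+\frac{\gamma D^2}{\kappa'-1}\le\frac{\gamma h^2}d
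  \qquad\text{for all }\theta\in X .
\end{equation}
We have $\|y\|\le1+D/(\kappa'-1)\le1+2h$. By \eqref{eq:template} and \eqref{eq:apnorm}, some $\theta\in X$ satisfies
\[
  \|\theta-y\|^2<s^2(t^2+z+1+1/d)=s^2t^2+s^2z+\gamma h^2,
\]
where the equality follows from \eqref{eq:s}. Substituting this in \eqref{eq:g1} cancels $z$ and leaves
\[
  t^2+\frac{D^2}{\kappa'-1}<h^2(1+1/d).
\]
The left side equals $D^2(2\kappa'-1)/(\kappa'-1)^2=D^2/\tb(\kappa')$, which contradicts the choice of $\kappa'$. This proves \eqref{eq:claim}, that is, $D<\sqrt\rho\,d/(d+1)$. Adding the tolerance $\sqrt\rho/(d+1)$ gives $\|x_{k+1}-x_*\|\le r_{k+1}$.

The bounds on $n$ follow from Lemma \ref{lem:template}, since $N(h^{-2})\le e^{3/2}N(\tb/\rho)$.

In the normalized variables, the Hessian of $\Psi_k$ is $2\gamma I_d$ plus $4\alpha_k$ times the covariance of the $\theta_i$ under the weights $p_i$. Since $X\subset B(0,3)$, its eigenvalues lie in $[2\gamma,2\gamma+36\alpha_k]$. As $1/\gamma\le1+h^2$, the condition number is at most
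\[
  1+\frac{18\,d\ln n\,(1+h^2)^2}{(\kappa-1)h^2}.
\]
Since $\|w\|\le2$, gradient descent from $0$ reaches the tolerance in a number of steps equal to this quantity times $O(\ln(2d/\rho))$. Each step costs $O(nd)$ operations.
\end{proof}

\begin{corollary}[Complexity bound]
Fix $c>0$ and $0<\delta<1$, and let $\kappa\le1+c\sqrt{\ln d/d}$. With probability at least $1-\delta$, Algorithm \ref{alg:IAPP} reaches $\|x_k-x_*\|^2\le\epsilon$ within $\lceil\log_2(M/\epsilon)\rceil$ iterations. Each takes $O(d^{c^2+2}\ln d)$ evaluations and time polynomial in $d$. Conversely, if \eqref{eq:goal} can be guaranteed with $\rho=1/2$ and $n$ polynomial in $d$, then $\kappa=1+O(\sqrt{\ln d/d})$.
\end{corollary}

\begin{proof}
Increase $L$ until $\kappa=1+c\sqrt{\ln d/d}$, and take $\rho=1/2$. Then $N(2\tb)\le\exp(d(\kappa-1)^2)=d^{c^2}$. For the converse, Theorem \ref{thm:lower} gives $\ln(1+2\beta)=O(\ln d/d)$.
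\end{proof}

\subsection{Rank-based algorithm}

Assumption \ref{A1} implies the following condition, which is unchanged when $f$ is composed with a strictly increasing function.

\begin{assum}\label{A2}
$f(x')>f(x)$ whenever $\|x'-x_*\|^2>\kappa\|x-x_*\|^2$.
\end{assum}

For example, the logarithmic Rastrigin function in the experiments of \cite{LXR} violates Assumption \ref{A1} at infinity. It satisfies Assumption \ref{A2} on all of $\R^d$ with $\kappa=1+25\pi^2/4$.

Let $S^{\rm rk}(\Theta)$ be the closed set of all $v$ such that $\|\theta'-v\|^2\le\kappa\|\theta-v\|^2$ whenever $\theta,\theta'\in\Theta$ and $f(\theta')\le f(\theta)$. It depends only on the ranking of the batch, and under Assumption \ref{A2} it contains $x_*$.

\begin{theorem}\label{thm:rank}
Let $d\ge3$, $0<\rho<1$, $\nu=1-\kappa^{-1/2}$ and $N=N(\beta/\rho)$. There is a set $X$ with $|X|\le C(d/\nu)^6N\ln(2N)$ that has the following property. If Assumption \ref{A2} holds and $\|x_1-x_*\|^2\le\rho M$, then Algorithm \ref{alg:CP}, run with this $X$ and with $S^{\rm rk}$ in place of $S$, satisfies \eqref{eq:goal} for all $k$.
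\end{theorem}

\begin{proof}
Put $h^2=\rho/\beta$, $\vartheta=\arctan h$ and $\sigma=\sin\vartheta=N^{-1/d}$. Put also $\zeta=\sigma\nu/(5d)$ and $\eta=\zeta/6$. Note that $\cos^2\vartheta\ge\beta/(1+\beta)=(\kappa-1)^2/(\kappa^2+1)\ge\nu^2$.

We first construct $X$. Let $Z$ be the set of unit vectors whose first two coordinates are $(\cos\vartheta,0)$. The first two coordinates of a uniform unit vector can be written as $\cos\psi\,(\cos\phi,\sin\phi)$. Here $\phi$ is uniform on $(-\pi,\pi]$, and $\psi\in[0,\pi/2]$ is independent of $\phi$ with distribution function $\sin^{d-2}\psi$. If $|\phi|\le\eta/2$ and $\vartheta-\eta/2\le\psi\le\vartheta$, the vector is within $\eta$ of $Z$. By concavity of the sine, this has probability at least
\[
  \frac\eta{2\pi}\,\sigma^{d-3}\big(\sin\vartheta-\sin(\vartheta-\eta/2)\big)
  \ge p:=\frac{\eta^2\nu\sigma^{d-3}}{4\pi}.
\]
The orthogonal group has an $\eta$-net in operator norm with at most $(3/\eta)^{d^2}$ elements. By the union bound, there is a set $U$ of at most $1+p^{-1}d^2\ln(3/\eta)$ unit vectors that comes within $2\eta$ of $QZ$ for every orthogonal $Q$. Let $X$ consist of the points $au$, where $u\in U$ and $a\in[0,\sqrt2]$ is a multiple of $\zeta/2$. Then $|X|\le Cd^5\nu^{-4}N\ln(90d/(\sigma\nu))$, which implies the stated bound.

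Now normalize so that $x_k=0$ and $r_k=1$. By Jung's theorem it suffices to show that $S^{\rm rk}(X)\cap B(0,1)$ contains no pair $v,w$ with $\|v-w\|^2\ge2\rho(1+1/d)$. Given such a pair, define $\kappa'$ by $\|v-w\|^2=2\beta(\kappa')h^2$. Then $\beta(\kappa')\ge(1+1/d)\beta$. The quantity $\sqrt{2\beta(\kappa)}=\sqrt\kappa-1/\sqrt\kappa$ is a $2$-Lipschitz function of $\sqrt\kappa$, so
\begin{equation}\label{eq:margin}
  \sigma\big(\sqrt{\kappa'}-\sqrt\kappa\big)\ge\frac\sigma2\big(\sqrt{1+1/d}-1\big)\Big(\sqrt\kappa-\frac1{\sqrt\kappa}\Big)>(1+\sqrt\kappa)\zeta .
\end{equation}

Let $E$ be a two-dimensional subspace containing $v$ and $w$. Let $y\in E$ be the Apollonius center of $(v,w)$ for the ratio $\kappa'$. The radius is $h$, so $\|y\|\cos\vartheta\le(1+h)\cos\vartheta\le\sqrt2$. Choose an orthogonal $Q$ whose first two columns span $E$, with $y$ a nonnegative multiple of the first column. By construction there are $\theta\in X$ and $\bar\theta\in(\|y\|\cos\vartheta)\,QZ$ with
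\[
  \|\theta-\bar\theta\|\le\zeta/2+2\sqrt2\,\eta\le\zeta .
\]
The projection of $\bar\theta$ onto $E$ is $y\cos^2\vartheta$. Hence
\[
  \|\bar\theta-x\|^2=\cos^2\vartheta\,\|y-x\|^2+\sigma^2\|x\|^2\qquad\text{for }x\in E .
\]
Define $\theta'$ and $\bar\theta'$ in the same way from the pair $(w,v)$. Since $h\cos\vartheta=\sigma$,
\[
  \|\bar\theta-v\|^2=\sigma^2\big(1/\kappa'+\|v\|^2\big),\qquad
  \|\bar\theta'-v\|^2=\sigma^2\big(\kappa'+\|v\|^2\big).
\]
As $\|v\|\le1$, it follows that $\|\bar\theta'-v\|\ge\sqrt{\kappa'}\max\{\sigma,\|\bar\theta-v\|\}$. Therefore
\[
  \|\bar\theta'-v\|-\sqrt\kappa\,\|\bar\theta-v\|\ge\sigma\big(\sqrt{\kappa'}-\sqrt\kappa\big).
\]
With \eqref{eq:margin}, this gives $\|\theta'-v\|>\sqrt\kappa\|\theta-v\|$, so $v\in S^{\rm rk}(X)$ forces $f(\theta')>f(\theta)$. By symmetry, $w\in S^{\rm rk}(X)$ forces $f(\theta)>f(\theta')$. This is a contradiction.
\end{proof}

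\section{Long-run rates}\label{s4}

Theorem \ref{thm:lower} concerns the guarantee \eqref{eq:goal}, which applies from the first step on. A method might instead accept a larger constant in front of $\rho^kM$ and use old batches to speed up later iterations. This section measures the possible gain. Throughout, $f$ satisfies Assumption \ref{A1} and $\|x_1-x_*\|\le r_1$.

\subsection{A method that keeps all past values}

\begin{theorem}\label{thm:memory}
Let $0<\rho<1$ and $b=2+\sqrt{\beta/(2\rho)}$. There is a deterministic method with $n=\lceil5d\ln(2db)\,b^d\rceil$ evaluations per iteration such that $\|x_k-x_*\|^2\le2\rho^kM$ for all $k$.
\end{theorem}

\begin{proof}
We maintain a compact set $S_k\ni x_*$ of diameter at most $2r_k$, starting from $S_1=B(x_1,r_1)$. The iterate $x_k$ is the center of the smallest ball containing $S_k$, and Jung's theorem gives the error bound.

Put $t=r_k\sqrt{2\rho/\beta}$. The set $A=S_k+B(0,2t)$ has diameter at most $2bt$. By the isodiametric inequality, its volume is at most that of a ball of radius $bt$. So a maximal $t/d$-separated subset of $S_k+B(0,t)$ has at most $(2db)^d$ points. A uniform point of $A$ falls within $(1-1/d)t$ of any given one of them with probability at least $b^{-d}/4$. By the union bound, there is a set $\Theta_k$ of at most $n$ points with $\dist(y,\Theta_k)<t$ for all $y\in S_k+B(0,t)$.

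Evaluate $f$ on $\Theta_k$ and put $S_{k+1}=S_k\cap S(\Theta_k)$. By Theorem \ref{thm:pair}, the squared diameter of $S_{k+1}$ is at most $2\beta t^2=4r_{k+1}^2$.
\end{proof}

\subsection{A lower bound for any number of iterations}

\begin{theorem}\label{thm:long}
Let $1<\kappa_0<\kappa$ and $0<\rho<1$. Let $k=Jm$, where $J\ge1$ and $1\le m<d$ are integers. Put
\[
  \tau=\frac{\kappa-1}{\kappa+1},\qquad\tau_0=\frac{\kappa_0-1}{\kappa_0+1},\qquad
  \eta=\frac{\tau-\tau_0}8,\qquad p=\Big(1+\frac{\beta(\kappa_0)}{2\rho}\Big)^{-(d-m)/2}.
\]
Consider any method with $n$ evaluations per iteration.
\begin{enumerate}
\item[(a)] If the method is deterministic and $nmp<1$, then $\|x_{k+1}-x_*\|\ge\eta^J\rho^{k/2}r_1$ for some $f$.
\item[(b)] If the method is randomized and $3\sqrt\rho\le2\eta$, then for some $f$ we have $\|x_{k+1}-x_*\|\ge\frac12\eta^J\rho^{k/2}r_1$ with probability at least $1-2^{-d}-nkp$.
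\end{enumerate}
\end{theorem}

\begin{proof}
Take $l=2$ and $f_*=0$. Call a value $a$ at a point $x$ \emph{admissible} for $u$ if $\|x-u\|^2\le a\le\kappa\|x-u\|^2$. We divide the iterations into $J$ blocks of length $m$.

\emph{One block.} A block starts from a ball $B(c_0,R_0)$, the first block from $B(x_1,r_1)$. Draw a uniformly random orthonormal system $e_1,\dots,e_{m+1}$. For $1\le j\le m$, put
\[
  R_j=\rho^{j/2}R_0,\qquad c_j=c_{j-1}+\sqrt{R_{j-1}^2-R_j^2}\;e_j,\qquad v=c_m+R_me_{m+1}.
\]
Then $\|v-c_j\|=R_j$ for $0\le j\le m$. The next block starts from the ball $D$ of radius $\eta R_m$ that is internally tangent to $B(c_0,R_0)$ at $v$. Note that $D\subset B(v,2\eta R_m)$. After $J$ blocks we are left with a final ball of radius $\eta^J\rho^{k/2}r_1$.

Let $q_j(x)=\|x-c_j\|^2+R_j^2$ and $g_j=(1+\tau)q_j$. Call $x$ \emph{$j$-good} if
\[
  \big|\|x-v\|^2-q_j(x)\big|\le\tau_0q_j(x).
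\]
If $x$ is $j$-good and $u\in B(v,2\eta R_j)$, then
\[
  \big|\|x-u\|^2-\|x-v\|^2\big|\le(4\sqrt2\,\eta+4\eta^2)q_j(x)\le8\eta\,q_j(x).
\]
Hence $(1-\tau)q_j(x)\le\|x-u\|^2\le(1+\tau)q_j(x)$. Since $\kappa(1-\tau)=1+\tau$, we have shown that
\begin{equation}\label{eq:good}
  \text{if $x$ is $j$-good, then $g_j(x)$ is admissible for every $u\in B(v,2\eta R_j)$.}
\end{equation}

We have $\|x-v\|^2-q_j(x)=-2\langle x-c_j,v-c_j\rangle$. Completing the square shows that $x$ fails to be $j$-good exactly when $\|x-y_+\|<t$ or $\|x-y_-\|<t$, where
\[
  y_\pm=c_j\pm\frac{v-c_j}{\tau_0},\qquad t^2=R_j^2(\tau_0^{-2}-1)=\frac{2R_j^2}{\beta(\kappa_0)} .
\]
Given $e_1,\dots,e_{j-1}$, each vector $y_\pm-c_{j-1}$ is uniform on the sphere of squared radius $R_{j-1}^2+t^2$ in a subspace of dimension $d-j+1$. By Lemma \ref{lem:cap}(b), every fixed $x$ satisfies
\begin{equation}\label{eq:bad}
  \Prob(x\text{ is not $j$-good}\mid e_1,\dots,e_{j-1})
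  \le\Big(\frac{t^2}{R_{j-1}^2+t^2}\Big)^{(d-j)/2}\le p .
\end{equation}

\emph{Proof of (a).} In the $j$th iteration of a block, answer each new point $x$ with $g_j(x)$ and each repeated point with its earlier value. Given the earlier blocks, the $j$th batch depends only on $e_1,\dots,e_{j-1}$. By \eqref{eq:bad} and $nmp<1$, we can fix the orthonormal system so that, for every $j$, all points of the $j$th batch are $j$-good. By \eqref{eq:good} and the nesting of the starting balls, all answers are then admissible for every point of the final ball.

Choose $x_*$ in the final ball as far as possible from $x_{k+1}$. Let $f$ equal the given answers at the queried points and $\|x-x_*\|^2$ elsewhere. This function satisfies Assumption \ref{A1} and reproduces the run.

\emph{Proof of (b).} Here $f$ must be fixed before the run. Draw all blocks in advance, and draw $x_*$ uniformly from the final ball. Within each block, put $D_j=B(c_{j+1},2R_{j+1})$ for $j<m$ and $D_m=D$. Since $3\sqrt\rho\le2\eta$, we have $x_*\in D_j\subset B(v,2\eta R_j)$.

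Number the pairs $(g_j,D_j)$ consecutively from $1$ to $k$ across the blocks. Let $j(x)$ be the least $j$ for which $g_j(x)$ is admissible for all points of $D_j$. Set $f(x)=g_{j(x)}(x)$. If there is no such $j$, set $j(x)=\infty$ and $f(x)=\|x-x_*\|^2$. Then $f$ satisfies Assumption \ref{A1}.

Consider a simulated run in which a point $x$ of the $j$th batch is answered with $g_{\min\{j,j(x)\}}(x)$. This answer depends only on $g_1,\dots,g_j$ and $D_1,\dots,D_{j-1}$. Within the current block, it therefore involves only the vectors $e_i$ that determine $g_j$. So \eqref{eq:bad} applies to every simulated query, conditionally on the earlier blocks and on the randomness of the method. With probability at least $1-nkp$, all points of the $j$th batch are $j$-good for every $j$. In that case $j(x)\le j$ by \eqref{eq:good}, and the simulation coincides with the run on $f$.

Given the blocks, the simulated output is independent of $x_*$. Thus it lies within half the final radius of $x_*$ with probability at most $2^{-d}$. Averaging over the construction yields a fixed $f$ with the stated property.
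\end{proof}

Let $\rho_\infty(n)$ be the infimum, over deterministic methods with $n$ evaluations per iteration, of $\limsup_{k\to\infty}\sup_f\|x_k-x_*\|^{2/k}$.

\begin{corollary}[The value of memory]\label{cor:long}
Fix $\kappa>1$ and $b>1$, and let $n=\lceil b^d\rceil$. Then
\[
  \min\Big\{1,\frac{\beta}{2(b^2-1)}\Big\}\le\liminf_{d\to\infty}\rho_\infty(n)
  \le\limsup_{d\to\infty}\rho_\infty(n)\le\min\Big\{1,\frac{\beta}{b^2-1}\Big\}.
\]
If $b>2$, the upper limit is also at most $\beta/(2(b-2)^2)$. In particular, both limits equal $(1+O(1/b))\,(L-l)^2/(4Ll\,b^2)$ as $b\to\infty$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems \ref{thm:upper} and \ref{thm:memory}. For the lower bound, let $\rho$ be smaller than the left side. Choose $\kappa_0<\kappa$ with $1+\beta(\kappa_0)/(2\rho)>b^2$, and let $m=\lfloor\sqrt d\rfloor$. For large $d$ we have $nmp<1$, so Theorem \ref{thm:long}(a) gives $\rho_\infty(n)\ge\eta^{2/m}\rho$. This tends to $\rho$ as $d\to\infty$.
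\end{proof}

\section{Conclusions}\label{s5}

The linear convergence guarantee of \cite{LXR} costs $(1+(L-l)^2/(2Ll\rho))^{d/2}$ evaluations per iteration, up to a factor polynomial in $d$. The guarantee can be made deterministic, and its exponent can be attained from rankings alone. An implicit Gibbs average comes close to this cost with little computation per evaluation.

Three questions remain. First, Corollary \ref{cor:long} fixes the long-run factor only within a factor of two for moderate $b$, and our long-run bound for randomized methods covers only small $\rho$. Second, we do not know whether $\tb$ can be replaced by $\beta$ in Theorem \ref{thm:gibbs} at the same arithmetic cost. Third, our methods need bounds on the curvatures and on the initial distance, as does the parameter choice in \cite{LXR}. We have not determined the cost of doing without them.

\appendix
\section*{Appendix A}

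\begin{proof}[Proof of Lemma \ref{lem:cap}]
Let $W_j=\int_0^{\pi/2}\sin^j\phi\,\mathrm d\phi$. The substitution $\sin\phi=sa$ shows that the probability in (a) is
\[
  \frac1{2W_{m-2}}\int_0^{\arcsin s}\sin^{m-2}\phi\,\mathrm d\phi
  =\frac{s^{m-1}}{2W_{m-2}}\int_0^1\frac{a^{m-2}}{\sqrt{1-s^2a^2}}\,\mathrm da .
\]
As $s$ goes from $0$ to $1$, the last integral increases from $1/(m-1)$ to $W_{m-2}$. This gives the upper bound. Wallis' identity $jW_jW_{j-1}=\pi/2$ and the inequality $W_{m-1}\ge W_m$ give $2(m-1)W_{m-2}=\pi/W_{m-1}\le\sqrt{2\pi m}$, which yields the lower bound.

For (b), projecting $x$ onto $\R^m$ can only decrease $\|Ru-x\|$, so we may assume $x\in\R^m$. If $\|Ru-x\|\le sR<R$, then $\langle u,x\rangle>0$, and $Ru$ is within $sR$ of the line spanned by $x$. The angle between $u$ and $x$ is then at most $\arcsin s$, and (a) applies.
\end{proof}

\end{document}
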